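# On the Complexity of Distributionally Robust Dual Dynamic Programming: Short Proofs and a Stronger Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of the upper and lower oracle complexity bounds of Zhang and Sun for sequential and nonsequential dual dynamic programming in distributionally robust multistage convex optimization. The two upper bounds follow, with their original constants, from a condensed form of the known packing argument. The main simplification concerns the lower bound. We show that a problem whose cost-to-go functions are all zero is already hard, and that one affine function per stage proves it. For $T\ge3$ stages and a fixed state dimension $d\ge3$, the bound improves from order $T^{(d-2)/2}$ to order $T^{(d+1)/2}$. As in the original proof, the lower bound requires regularization factors no smaller than the Lipschitz constant of the costs, and over-estimates computed from the current over-approximation.

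**Keywords:** distributionally robust optimization; multistage convex optimization; dual dynamic programming; oracle complexity

## 1 Introduction

In distributionally robust multistage convex optimization (DR-MCO), decisions are taken over $T$ stages against the worst distribution in a given family. Multistage stochastic optimization and multistage robust convex optimization (MRCO) are the two extreme cases. When the stages are independent, the future is summarized by one convex cost-to-go function per stage.

Dual dynamic programming (DDP) approximates these functions from below by cutting planes [10]. Its deterministic variants also approximate them from above, which provides a stopping test [2, 6]. Zhang and Sun [11] proposed two such algorithms for DR-MCO, a sequential one (Seq-DDP) and a nonsequential one (NDDP). Their main result consists of an upper bound on the number of subproblem oracle evaluations for each algorithm and a lower bound for both [11, Theorems 1–3].

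The upper bounds rest on a packing argument brought to DDP by Lan [7] and by Zhang and Sun [12]; see [5] for a general framework. More recently, Leclère [8] used a potential function to treat random sampling, with a larger bound and no stopping test, and dimension-free bounds were obtained under strong convexity [1]. The only lower bound proof we know for Seq-DDP and NDDP is that of [11], which follows the convex example in [12]. It estimates the areas of spherical caps, builds a piecewise linear function with one piece per cap, and tracks both approximations of these functions through the run.

The present paper makes the following contributions.

1. We derive both upper bounds from one inequality between a single cut and a single cone (Theorem 1). The packing idea is the known one. What is saved is the Lipschitz analysis of the approximations and the matching of iteration indices across stages.
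2. We prove a stronger lower bound on a problem with zero cost-to-go functions (Theorem 2), under the two conditions stated in the abstract. The proof needs no cap areas, no piecewise linear construction and no analysis of the cuts. Unlike the proof in [11], it assumes nothing about which states the oracle returns.
3. We check that this bound implies the original one for all parameter values (Corollary 1). The argument also applies to the original instances, under the original assumption on the returned states (Proposition 1).

We take from [11] the cost that tracks an uncertain point on a sphere, and the idea of losing a fixed amount at each stage. The exponent $(d-1)/2$ is the classical one for approximating a ball by polytopes [3, 4]. A ball also underlies the hard example for Kelley's method in [9], and a covering count underlies the nonconvex lower bound in [12]. No result of these papers is used in our proofs.

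Section 2 sets up the problem and its approximations. Section 3 describes the algorithms and proves the bounds. Section 4 concludes.

## 2 Formulation and Recursive Approximation

In this section, we recall the regularized problem of [11] and isolate the two properties of its approximations that we need. All norms are Euclidean.

### 2.1 Problem Formulation

Let $T\ge2$. Stage $t$ has a compact state space $\mathcal X_t\subset\mathbb R^{d_t}$ and a finite set $\mathcal N(t)$ of outcomes, with $\mathcal N(1)=\{1\}$. An outcome $n\in\mathcal N(t)$ has a compact convex set $\mathcal F_n$ of decisions $(x',y)$, where $x'\in\mathcal X_t$. It also has a closed convex cost $f_n(z,y,x')\in[0,+\infty]$, where $z$ is the incoming state. Each cost is finite at some feasible point, with $z=x_0$ fixed in the first stage. For $t\ge2$, let $\mathcal P_{t-1}$ be a nonempty closed set of probability vectors on $\mathcal N(t)$.

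Given regularization factors $M_t>0$, and with the convention $0\cdot\infty=0$, define

$$
(\mathsf B_t\Theta)(x):=\max_{p\in\mathcal P_{t-1}}\sum_{n\in\mathcal N(t)}p_n\inf_{\substack{(x',y)\in\mathcal F_n\\ z\in\mathbb R^{d_{t-1}}}}\Big\{f_n(z,y,x')+\Theta(x')+M_{t-1}\|x-z\|\Big\}.
$$

The regularized cost-to-go functions are $\mathcal Q^{\rm R}_T:=0$ and $\mathcal Q^{\rm R}_{t-1}:=\mathsf B_t\mathcal Q^{\rm R}_t$. The task is to find an $\varepsilon$-optimal solution of

$$
\min_{(x_1,y_1)\in\mathcal F_1} f_1(x_0,y_1,x_1)+\mathcal Q_1^{\rm R}(x_1). \tag{1}
$$

By backward induction, each $\mathcal Q_t^{\rm R}$ is finite, nonnegative, convex and $M_t$-Lipschitz. Indeed, the expression in braces is jointly convex and is $M_{t-1}$-Lipschitz in $x$. Both properties survive partial minimization, averaging and maximization.

### 2.2 Approximation of Recursions

Each stage $t<T$ keeps a growing list of *records* $(\hat x,\mathcal V,v)$. A record consists of a state $\hat x\in\mathcal X_t$, an $M_t$-Lipschitz affine function $\mathcal V$ (the cut), and a value $v\in\mathbb R\cup\{+\infty\}$.

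The under-approximation $\underline{\mathcal Q}_t$ is the maximum of $0$ and the recorded cuts. The over-approximation $\overline{\mathcal Q}_t$ is the largest closed convex function below all the cones $v+M_t\|\cdot-\hat x\|$, and is $+\infty$ for an empty list. These are the functions produced by the updates in [11]. We put $\underline{\mathcal Q}_T=\overline{\mathcal Q}_T=0$.

**Lemma 1.** *Let $t<T$.*

*(a) For every record $(\hat x,\mathcal V,v)$ of stage $t$ and every $x$,*

$$
\overline{\mathcal Q}_t(x)-\underline{\mathcal Q}_t(x)\le v-\mathcal V(\hat x)+2M_t\|x-\hat x\|.
$$

*(b) If $h$ is convex and $M_t$-Lipschitz, and $h(\hat x)\le v$ for every record of stage $t$, then $h\le\overline{\mathcal Q}_t$.*

*Proof.* For (a), combine $\overline{\mathcal Q}_t(x)\le v+M_t\|x-\hat x\|$ with $\underline{\mathcal Q}_t(x)\ge\mathcal V(x)\ge\mathcal V(\hat x)-M_t\|x-\hat x\|$. For (b), note that $h$ is a closed convex function below every cone. □

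Part (a) will give the upper bounds, and part (b) the lower bound.

## 3 Algorithms and Complexity Analysis

In this section, we restate the oracles and algorithms of [11] in terms of records, and then bound the total number $\#\mathrm{Eval}$ of oracle evaluations.

### 3.1 Subproblem Oracles

The oracle $\mathscr O_1$ returns a minimizer $(x_1,y_1)$ of (1) with $\underline{\mathcal Q}_1$ in place of $\mathcal Q_1^{\rm R}$. For $t\ge2$, the oracle $\mathscr O_t$ receives a state $x_{t-1}$ and approximations $\underline{\mathcal Q}_t\le\mathcal Q_t^{\rm R}\le\overline{\mathcal Q}_t$ on $\mathcal X_t$. It returns a state $x_t\in\mathcal X_t$ and a candidate record $(x_{t-1},\mathcal V_{t-1},v_{t-1})$ for stage $t-1$.

Every oracle reports the gap $\gamma_t:=\overline{\mathcal Q}_t(x_t)-\underline{\mathcal Q}_t(x_t)$, so that $\gamma_T=0$. The candidate record must satisfy

$$
\mathcal V_{t-1}\le\mathcal Q^{\rm R}_{t-1}\ \text{ on }\mathcal X_{t-1},\qquad v_{t-1}\ge\mathcal Q^{\rm R}_{t-1}(x_{t-1}),\qquad v_{t-1}-\mathcal V_{t-1}(x_{t-1})\le\gamma_t. \tag{2}
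$$

Appending such records preserves $\underline{\mathcal Q}_t\le\mathcal Q_t^{\rm R}\le\overline{\mathcal Q}_t$ on $\mathcal X_t$. The second inequality is Lemma 1(b) with $h=\mathcal Q_t^{\rm R}$.

### 3.2 Dual Dynamic Programming Algorithms

Both algorithms start with empty lists and a call to $\mathscr O_1$. After each call to $\mathscr O_1$ they set

$$
\mathrm{LB}:=f_1(x_0,y_1,x_1)+\underline{\mathcal Q}_1(x_1),
$$

and let $\mathrm{UB}$ be the least value of $f_1(x_0,y_1,x_1)+\overline{\mathcal Q}_1(x_1)$ seen so far. They stop if $\mathrm{UB}-\mathrm{LB}\le\varepsilon$, and the solution attaining $\mathrm{UB}$ is then $\varepsilon$-optimal for (1). Since $\mathrm{UB}-\mathrm{LB}\le\gamma_1$, they continue only when $\gamma_1>\varepsilon$. Each call to $\mathscr O_t$ with $t\ge2$ uses the most recent $x_{t-1}$.

**Seq-DDP** [11, Algorithm 2]. An iteration calls $\mathscr O_2,\dots,\mathscr O_T$ in order, appends the $T-1$ candidate records, and calls $\mathscr O_1$.

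**NDDP** [11, Algorithm 3]. The algorithm is given thresholds

$$
\varepsilon=\delta_1>\delta_2>\dots>\delta_T=0. \tag{3}
$$

After a call to $\mathscr O_t$ that does not stop the run, it moves forward to stage $t+1$ if $\gamma_t>\delta_t$. Otherwise it appends the candidate record and moves back to stage $t-1$. After either move, it calls the oracle of the new stage.

### 3.3 Complexity Upper Bounds

We use the two standard volume comparisons, the first here and the second in Section 3.4.

**Lemma 2.** *Consider a closed ball of radius $R$ in $\mathbb R^k$, and let $\rho>0$.*

*(a) A subset of the ball with pairwise distances greater than $\rho$ has at most $(1+2R/\rho)^k$ points.*

*(b) Given fewer than $(R/\rho)^k$ points, some point of the ball is farther than $\rho$ from all of them.*

*Proof.* In (a), the balls of radius $\rho/2$ around the points are disjoint and lie in a ball of radius $R+\rho/2$. In (b), the closed balls of radius $\rho$ around the points have too little volume to cover the ball. □

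**Theorem 1** ([11, Theorems 1 and 2]). *Let each $\mathcal X_t$ lie in a ball of diameter $D_t$. For $\delta$ satisfying (3), put*

$$
N(\delta):=\sum_{t=1}^{T-1}\left(1+\frac{2M_tD_t}{\delta_t-\delta_{t+1}}\right)^{d_t}.
$$

*Then Seq-DDP stops with $\#\mathrm{Eval}\le1+T\inf_\delta N(\delta)$, and NDDP with thresholds $\delta$ stops with $\#\mathrm{Eval}\le1+2N(\delta)$.*

*Proof.* Fix $\delta$. A record of stage $t$ arises from a call returning $(x_t,\gamma_t)$ and a later call at $x_t$ returning $\gamma_{t+1}$. The list of stage $t$ does not change between the first of these calls and the appending of the record. Call the record *effective* if $\gamma_t>\delta_t$ and $\gamma_{t+1}\le\delta_{t+1}$.

Let $\hat x$ and $x_t$ be the states of an earlier and a later effective record of stage $t$. Lemma 1(a) and (2), applied to the earlier record, give

$$
\delta_t<\gamma_t\le\delta_{t+1}+2M_t\|x_t-\hat x\|.
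$$

By Lemma 2(a), there are at most $N(\delta)$ effective records in all.

An iteration of Seq-DDP has $\gamma_1>\delta_1$ and $\gamma_T\le\delta_T$, so it appends an effective record. Each iteration makes $T$ calls, and $\delta$ was arbitrary. This proves the first bound.

In NDDP, each backward move appends a record, which is effective by the rule for moving. Forward moves outnumber backward moves by at most $T-1$, so the run is finite. It starts and ends at stage 1, and hence

$$
\#\mathrm{Eval}=1+2\cdot(\text{number of records})\le1+2N(\delta). \tag{4}
$$

□

### 3.4 Complexity Lower Bound

A lower bound requires some restriction on the oracle. Conditions (2) allow it to return exact values and supporting cuts of $\mathcal Q_{t-1}^{\rm R}$, and then Seq-DDP solves any problem with $\mathcal X_1=\{0\}$ in one iteration. We assume that over-estimates come from the current over-approximation:

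$$
v_{t-1}\ge(\mathsf B_t\overline{\mathcal Q}_t)(x_{t-1}). \tag{5}
$$

The oracle in [11, Algorithm 1] satisfies (5) with equality, and the lower bound proof in [11] computes over-estimates in this way.

Let $\mathcal B$ be the closed ball of radius $r=D/2$ centered at the origin of $\mathbb R^d$. The next lemma shows that an unexplored part of its boundary raises the over-estimate.

**Lemma 3.** *Let $t<T$, $\|w\|=r$, $0<l\le M_t$ and $u,g\in\mathbb R$. Suppose every record $(\hat x,\mathcal V,v)$ of stage $t$ satisfies $v\ge u$ and $\frac lr\langle w,w-\hat x\rangle\ge g$. Then*

$$
l\|x-w\|+\overline{\mathcal Q}_t(x)\ge u+g\qquad\text{for all }x.
$$

*Proof.* The affine function $h(x):=u+g-\frac lr\langle w,w-x\rangle$ is $l$-Lipschitz and is at most $u$ at the recorded states. Lemma 1(b) gives $\overline{\mathcal Q}_t(x)\ge h(x)\ge u+g-l\|x-w\|$. □

We now define the hard problem. Let $\mathcal W$ be a finite nonempty subset of the sphere $\partial\mathcal B$. Take $\mathcal X_1=\{0\}$ and $f_1=0$. In each stage $t\ge2$, the outcomes are the points $w\in\mathcal W$, and all distributions are allowed. The decision is $x_t\in\mathcal X_t=\mathcal B$, and the cost is $L\|x_t-w\|$. Thus

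$$
(\mathsf B_t\Theta)(x)=\max_{w\in\mathcal W}\ \min_{x'\in\mathcal B}\big\{L\|x'-w\|+\Theta(x')\big\}. \tag{6}
$$

For convex $\Theta$ the minimum is convex in $w$, so this is an MRCO with the polytope $\operatorname{conv}\mathcal W$ as its uncertainty set. Choosing $x_t=w$ shows that all cost-to-go functions vanish, with or without regularization.

**Theorem 2.** *Let $T\ge3$, $d\ge2$ and $D,L,\varepsilon>0$. There is a finite set $\mathcal W\subset\partial\mathcal B$ with the following property. For all factors $M_t\ge L$ and all oracles satisfying (2) and (5), both Seq-DDP and NDDP (with any thresholds) applied to problem (6) need*

$$
\#\mathrm{Eval}\ge1+\max\{2,T-2\}\cdot K,\qquad K:=\left\lceil\left(\frac{DL(T-2)}{8\varepsilon}\right)^{(d-1)/2}\right\rceil .
$$

*Proof.* Put $\eta:=2\varepsilon/(T-2)$ and $\rho:=\sqrt{D\eta/L}$, so that $K=\lceil(r/\rho)^{d-1}\rceil$. Choose $\rho'>\rho$ with $K-1<(r/\rho')^{d-1}$. Let $\mathcal W$ be any finite subset of the sphere that comes within $\rho'-\rho$ of every point of the sphere.

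Consider fewer than $K$ points of $\mathcal B$. Drop their last coordinate, apply Lemma 2(b) in $\mathbb R^{d-1}$ with radius $\rho'$, and lift the resulting point to the sphere. The lifted point is farther than $\rho'$ from all the given points, so some $w\in\mathcal W$ is farther than $\rho$ from all of them. Since $\|\hat x\|\le\|w\|$, each given point $\hat x$ satisfies

$$
\frac Lr\langle w,w-\hat x\rangle\ge\frac{L}{2r}\|w-\hat x\|^2\ge\frac{L\rho^2}{D}=\eta. \tag{7}
$$

Now run either algorithm until it stops. Call a stage in $\{2,\dots,T-1\}$ *sparse* if it ends with fewer than $K$ records, and let $m_t$ be the number of sparse stages after stage $t$. We claim that

$$
v\ge m_t\eta\qquad\text{for every record of stage }t.
$$

For $t=T-1$ this says $v\ge0$, which follows from (2). Suppose it holds for some $t\ge2$, and apply Lemma 3 with $l=L$ and $u=m_t\eta$. If stage $t$ is sparse, take $g=\eta$ and the point $w$ that (7) provides for its final list. Otherwise take $g=0$ and any $w\in\mathcal W$. In both cases the hypotheses of the lemma hold throughout the run. By (5) and (6), every value $v_{t-1}$ is at least $u+g=m_{t-1}\eta$, which proves the claim.

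Lemma 1(b) with a constant $h$ now gives $\mathrm{UB}\ge m_1\eta$, while $\mathrm{LB}=0$. The stopping test forces $m_1\le\varepsilon/\eta=(T-2)/2$. Hence at least $\lceil(T-2)/2\rceil$ stages have $K$ or more records. For NDDP, the bound follows from the equality in (4). Seq-DDP appends one record per stage in each iteration, so it makes at least $1+TK$ calls. □

To compare with [11], write

$$
c_d:=\frac{d(d-2)\sqrt\pi}{d-1}\,\frac{\Gamma(d/2+1/2)}{\Gamma(d/2+1)},\qquad A:=\frac{DL(T-2)}{16\varepsilon}.
$$

**Corollary 1** (the bound of [11, Theorem 3]). *In the setting of Theorem 2 with $d\ge3$, we have $\#\mathrm{Eval}\ge c_dA^{(d-2)/2}$.*

*Proof.* Since $K\ge\max\{1,(2A)^{(d-1)/2}\}\ge(2A)^{(d-2)/2}$, we have $\#\mathrm{Eval}\ge2K\ge2^{d/2}A^{(d-2)/2}$. Moreover,

$$
c_d=\frac{d(d-2)}{d-1}\int_0^\pi\sin^d\varphi\,\mathrm d\varphi\le\frac43(d-1)\le2^{d/2}.
$$

The last inequality holds for $d=3$ and $d=4$. From then on, its left side grows by a factor of at most $4/3<\sqrt2$ at each step. □

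This completes the proof of the upper and lower complexity bounds.

#### 3.4.1 The Original Instances

Theorem 3 of [11] is phrased for a particular family of problems, numbered (32) there. Nothing above depends on that family, but Lemma 3 handles it as well.

Let $T\ge3$, $d\ge3$ and $\eta=2\varepsilon/(T-2)$. The family differs from (6) in that stage $t\ge2$ has its own finite outcome set $\mathcal W_t\subset\partial\mathcal B$ and the cost

$$
F_{t-1}(x_{t-1})+l_{t-1}\|x_t-w\|,
$$

where $F_1=0$ and $L\ge l_1\ge\dots\ge l_{T-1}\ge L/2$. For $1<t<T$, its data have the following properties:

- $F_t:\mathbb R^d\to[0,\infty)$ is convex and $l_t$-Lipschitz, with values in $(\eta/2,\eta)$ on $\mathcal W_t$;
- $\frac{l_t}{r}\langle w,w-w'\rangle>\eta$ for distinct $w,w'\in\mathcal W_t$;
- $|\mathcal W_t|\ge c_d\big(rl_t/(2\eta)\big)^{(d-2)/2}$, which is at least $c_dA^{(d-2)/2}$.

**Proposition 1.** *For such a problem, suppose that $M_t\ge L$, that (2) and (5) hold, and that the oracles return states $x_t\in\mathcal W_t$ for $1<t<T$, as assumed in [11]. Then both algorithms need*

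$$
\#\mathrm{Eval}\ge\min_{1<t<T}|\mathcal W_t|\ge c_dA^{(d-2)/2}.
$$

*Proof.* Suppose the first inequality fails. Then each stage $1<t<T$ has a point $w\in\mathcal W_t$ that is never recorded, and Lemma 3 applies to it with $l=l_t\le l_{t-1}$ and $g=\eta$. Since $F_{t-1}$ is $M_{t-1}$-Lipschitz, $z=x$ is optimal in the definition of $\mathsf B_t$. So if all values recorded at stage $t$ are at least $u$, then (5) gives

$$
v_{t-1}\ge F_{t-1}(x_{t-1})+u+\eta.
$$

Start from $v_{T-1}\ge F_{T-1}(x_{T-1})$ and proceed backward. Each of the $T-2$ middle stages contributes $\eta$ through Lemma 3 and at least $\eta/2$ through $F_t$. Thus every $v_1$, and hence $\mathrm{UB}$, is at least $\frac32(T-2)\eta=3\varepsilon$. The policy $x_t=w$ shows that $\mathrm{LB}<(T-2)\eta=2\varepsilon$. This contradicts the stopping test. □

For completeness, we check that sets $\mathcal W_t$ of the stated size exist in the range $\theta:=\eta/l_t<(1-1/\sqrt2)r$ used in [11]. Take a maximal set with the second property. The closed caps of angular radius $\alpha=\arccos(1-\theta/r)<\pi/4$ around its points cover the sphere. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Projecting a cap onto its base bounds its area by

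$$
\omega_{d-1}(r\sin\alpha)^{d-1}/\cos\alpha\le\omega_{d-1}r^{d-1}(2\theta/r)^{(d-2)/2}.
$$

The sphere has area $d\,\omega_dr^{d-1}\ge c_d\,\omega_{d-1}r^{d-1}$, and the third property follows.

## 4 Concluding Remarks

Both sides of the complexity analysis come from the definition of the over-approximation. It lies below each recorded cone, which limits the number of effective records. It lies above each affine minorant of the cones, which forces many records under (5), even when the true function is zero. As in [11], the lower bound measures the work needed to certify the optimal value, since the first stage decision is fixed.

The bounds still do not match. For fixed $d$, $D$, $\varepsilon$ and $M_t=L$, with equally spaced thresholds and oracles satisfying (5), the worst case for NDDP lies between the orders $T^{(d+1)/2}$ and $T^{d+1}$. We do not determine the exact exponent.
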